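\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Near}{\mathcal{N}}
\newcommand{\cn}[1]{[\![#1]\!]}

\title{Monotone Boolean Functions, Sums of Squares and\\ Fourth-Root Bounds for Certifying MaxCon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the order that a sum-of-squares relaxation needs to certify a solution of the Maximum Consensus problem (MaxCon). Suppose there are $N$ data points, the residuals are quasiconvex in $p$ parameters, and the maximum consensus is $\alpha$. For $1/2\le\delta\le\alpha$, we show that the bound $\alpha+\delta$ can be certified at order $O((\alpha/\delta)^{1/4}p^6\log^4N)$, using only the Monotone Boolean Function that records infeasibility.

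No exponent smaller than $1/4$ works in all fixed dimensions. For $p=6,10,14,\ldots$ we construct linear regression problems, with $N$ polynomial in $\alpha$, that need order $\Omega_p(\alpha^{1/4-1/(p+2)})$ to certify any bound below $\alpha+1$. This holds even when the certificate may use the model parameters. In particular, no fixed order of the hierarchy is exact for regression with six parameters.
\end{abstract}

\tableofcontents

\section{Introduction}

MaxCon asks for the largest subset of the data that one model fits within a given tolerance. Once such a subset is in hand, its feasibility is easy to check. It is much harder to show that no larger subset is feasible, and that task is our subject.

Suter, Tennakoon, Zhang, Chin and Bab-Hadiashar \cite{suter} recast MaxCon as the search for the maximum upper zero of a Monotone Boolean Function (MBF). They observed that LP-type problems give a special subclass of MBFs, determined by infeasible sets of at most $p+1$ points. They asked whether the general theory improves on this subclass. Their influence-guided algorithms (see also \cite{tennakoon}) find large feasible sets but do not prove them optimal.

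The standard source of such proofs is convex relaxation. One approach uses only the MBF: the discarded points must meet every minimal infeasible set, and this covering problem can be relaxed \cite{amaldi,doan}. Another keeps the model parameters as variables, next to one inlier bit per point \cite{yang}. Both can be strengthened by the sum-of-squares hierarchy \cite{lasserre}, whose $r$th order is a semidefinite program of size $N^{O(r)}$. How large must $r$ be?

Write $\alpha$ for the maximum consensus. Order $\alpha$ always suffices (cf.\ \cite{laurent,gouveia}). For abstract MBFs a linear order can be necessary, even if every minimal infeasible set is a pair \cite{schoenebeck}. For one parameter and quasiconvex residuals, order one suffices, because interval graphs are perfect (see \cite{gouveia}). Yang and Carlone \cite{yang} report that second-order relaxations are usually exact in experiments with the related truncated least squares cost. Peng, Fazlyab and Vidal \cite{peng} analyse when a low-order relaxation for rotation search is tight. The hardness results of Chin, Cai and Neumann \cite{chin} let $p$ grow, and for fixed $p$ the problem can be solved in polynomial time by enumerating bases. One might therefore expect an order depending only on $p$ to suffice.

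We show that it does not, and that the worst-case order is governed by a fourth root.

\emph{Upper bound (Theorem \ref{thm:upper}).} Take any MBF with at most $K$ upper zeros whose minimal infeasible sets have at most $p+1$ points. For $1/2\le\delta\le\alpha$, the bound $\alpha+\delta$ can be certified at order $(\alpha/\delta)^{1/4}$ times a polynomial in $p$, $\log K$ and $\log N$. For quasiconvex residuals, $\log K=O(p\log N)$. Thus for fixed $p$ the relative error at order $r$ falls like $r^{-4}$, up to logarithmic factors, until the optimum is certified. Nothing is assumed about the noise, the outlier rate or the overlap between structures.

\emph{Lower bound (Theorem \ref{thm:lower}).} For linear regression with $p=6,10,14,\ldots$ parameters, the relative error at order $r$ can be $\Omega_p(r^{-4-16/(p-2)})$, on instances of size polynomial in $r$. This holds for both kinds of relaxation. In this worst-case sense, keeping the model parameters gains little over knowing the MBF alone.

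Some of our tools come from elsewhere. The search in section \ref{sec:guess} is the halving algorithm \cite{littlestone}, with its majority threshold set by the Helly number, as in proper learning (see \cite{bousquet}). Section \ref{sec:identity} uses the double counting behind the sampling lemma of G\"artner and Welzl \cite{gartner}. Section \ref{sec:lowering} approximates a short sum of conjunctions term by term, as Sherstov does \cite{sherstov}. It is a relative of the size--degree trade-off of Atserias and Hakoniemi \cite{atserias}, which on its own would give a square root of $N$. The lower bound uses Markov's inequality in the manner of Nisan and Szegedy \cite{nisan}, and the point--line grid of Elekes \cite{elekes}. That the hierarchy can be slow on a tractable problem was already known in scheduling \cite{kurpisz}.

\section{Outline}

Section \ref{sec:background} defines the subclass of MBFs and the two kinds of certificate, and collects the tools.

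Section \ref{sec:upper} proves the upper bound. The fourth root comes from balancing two square roots. Polynomials of degree about $\sqrt{\alpha/b}$ can locate a large feasible set to within $b$ points. Once it is so located, conjunctions of about $b/\delta$ variables suffice to finish the proof, and these can be approximated in degree about $\sqrt{b/\delta}$. We arrange for the two degrees to add, and take $b\approx\sqrt{\alpha\delta}$.

Section \ref{sec:lower} builds regression data on which both square roots are nearly unavoidable. It depends only on the definitions in sections \ref{sec:subclass} and \ref{sec:cert}.

\section{Monotone Boolean Functions and Certificates on the Boolean Cube}
\label{sec:background}

\subsection{The Subclass}
\label{sec:subclass}

We identify subsets of $[N]=\{1,\ldots,N\}$ with vertices $x$ of the Boolean Cube, and write
\[
s(x)=\sum_i x_i,\qquad x_S=\prod_{i\in S}x_i,\qquad \bar x_S=\prod_{i\in S}(1-x_i).
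\]
We abbreviate $S\cup\{e\}$ to $S+e$. The zeros of an MBF $f$ are its \emph{feasible} sets, and the inclusion-maximal ones are its \emph{upper zeros}. The largest has size $\alpha$. Throughout, $N\ge2$ and $\alpha,p\ge1$.

In a fitting problem, point $i$ has a set $C_i\subseteq\Theta$ of models that fit it within the tolerance $\epsilon>0$. A set $S$ is feasible when $C(S)=\Theta\cap\bigcap_{i\in S}C_i$ is non-empty. In \emph{linear regression}, $\Theta\subseteq\R^p$ and $C_i=\{\theta\in\Theta:|a_i^\top\theta-b_i|\le\epsilon\}$.

\begin{definition}
$\mathcal M(p,K)$ is the class of MBFs that have at most $K$ upper zeros, and whose minimal infeasible sets have at most $p+1$ points.
\end{definition}

\begin{lemma}\label{lem:class}
If $\Theta$ and all the $C_i$ are convex subsets of $\R^p$, then $f\in\mathcal M(p,(N+1)^{p+1})$. The same holds for a thresholded LP-type problem of combinatorial dimension at most $p+1$.
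\end{lemma}

\begin{proof}
In the convex case, Helly's theorem bounds the minimal infeasible sets. Choose one model for each upper zero, and replace each $C_i$ by the convex hull of the chosen models it contains. This leaves $f$ unchanged. For an upper zero $A$, let $\theta$ be the point of $C(A)$ nearest the origin. By Helly's theorem, applied with the open ball of radius $\|\theta\|$, at most $p$ members of $A$ already determine $\theta$. In turn, $\theta$ determines $A=\{i:\theta\in C_i\}$.

In the LP-type case, a minimal infeasible set is a basis, and an upper zero is the set of points that do not violate its basis.
\end{proof}

\subsection{Two Kinds of Certificate}
\label{sec:cert}

\begin{definition}
We write $g\succeq0$ \emph{at order $r$} if, on the feasible sets, $g$ equals a sum of squares of polynomials in $x$ of degree at most $r$. A \emph{Boolean certificate} for the bound $\gamma$ is such a representation of $\gamma-s$.
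\end{definition}

These are the certificates of the hierarchy built on the equations $x_i^2=x_i$ and $x_S=0$, for $S$ minimal infeasible. Indeed, by M\"obius inversion, a multilinear polynomial vanishes on a family closed under subsets exactly when it has no monomial $x_T$ with $T$ in that family. Since consensus is an integer, any $\gamma<\alpha+1$ certifies the optimum.

\begin{example}
If no two points are jointly feasible, then $1-s=(1-s)^2$ is a certificate of order one. In general, every function on the feasible sets is a polynomial of degree at most $\alpha$. Applying this to $\sqrt{\alpha-s}$ gives a certificate of order $\alpha$.
\end{example}

\begin{definition}
A \emph{geometric certificate} of order $r$ for $\gamma$ is an identity
\begin{equation}\label{eq:geo}
\gamma-s(x)=\sum_a x_{S_a}\,g_a(\theta)\,P_a(x,\theta)^2\qquad\text{whenever }\theta\in C(x).
\end{equation}
Here $g_a$ is any polynomial of degree at most $2r$ that is non-negative on $C(S_a)$, and $|S_a|+\deg P_a\le r$.
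\end{definition}

Every Boolean certificate is geometric. The usual hierarchy for regression over $\Theta=\R^p$ lies between the two notions. Its constraints are $x_i^2=x_i$ and $x_i(\epsilon^2-\varrho_i^2)\ge0$, where $\varrho_i=a_i^\top\theta-b_i$, so its certificates have the form \eqref{eq:geo}. Conversely, for infeasible $T$, Farkas' lemma writes $-1$ as a non-negative combination of the functions $\epsilon\pm\varrho_i$ with $i\in T$. Multiplying by $x_T$ and using $2\epsilon(\epsilon\pm\varrho_i)=(\epsilon\pm\varrho_i)^2+(\epsilon^2-\varrho_i^2)$ derives $-x_T\ge0$. So the usual hierarchy reproduces a Boolean certificate of order $r$ at order $O(r)$, and both our theorems apply to it.

\subsection{Rules of Calculation}

We write $g\succeq g'$ for $g-g'\succeq0$, and $\cn g\le B$ for $-B\preceq g\preceq B$. The following rules will be used freely.
\begin{enumerate}
\item Sums and products of functions $\succeq0$ are $\succeq0$. Under products, the orders add.
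\item A function of $k$ variables that is non-negative on the cube is $\succeq0$ at order $k$. An affine function that is non-negative on the cube is $\succeq0$ at order one, being a non-negative combination of $1$, the $x_i$ and the $1-x_i$.
\item If $\cn g\le B$ and $\cn{g'}\le B'$, then $\cn{g+g'}\le B+B'$ and $\cn{gg'}\le BB'$. The latter follows from
$2(BB'\pm gg')=(B\pm g)(B'+g')+(B\mp g)(B'-g')$.
\item Let $v$ be affine and $a<b$, with $x_S(v-a)\succeq0$ and $b-v\succeq0$. If a polynomial $P$ is non-negative on $[a,b]$, then $x_SP(v)\succeq0$. The order is at most $\deg P+|S|$ plus the two given orders.
\end{enumerate}
The last rule follows from Luk\'acs' theorem \cite[Theorem 1.21.1]{szego}. It writes $P(v)$ as $A^2+(v-a)(b-v)B^2$ or as $(v-a)A^2+(b-v)B^2$, with no term of degree above $\deg P$.

\begin{lemma}\label{lem:crude}
If $f$ has at most $K$ upper zeros, then $s\preceq2\alpha$ at order $O(\log 2K)$.
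\end{lemma}

\begin{proof}
Let $k$ be the least positive even integer with $2^k\ge K$, and put $c=2\alpha$. Expand $s^k$ over sequences of $k$ points. At most $K\alpha^k\le c^k$ sequences are feasible, so $s^k\preceq c^k$. The polynomial $s^k-c^k-kc^{k-1}(s-c)$ is non-negative for all real $s$, and hence is a sum of squares. Adding the two inequalities gives $kc^{k-1}(c-s)\succeq0$.
\end{proof}

\subsection{Step Polynomials}

\begin{lemma}\label{lem:step}
Let $M>0$, let $n\ge1$ be an integer, let $0<\eta<1/2$, and put $b=M/n^2$. There is a polynomial $\Phi=\Phi_{M,n}$ of degree $O(n\log(1/\eta))$ such that, for $v\in[0,M]$,
\[
0\le\Phi(v)\le1,\qquad 1-\Phi(v)\le 4v/b,\qquad
\Phi(v)\ge1-\eta\ \text{ if }v\le b/8,\qquad \Phi(v)\le\eta\ \text{ if }v\ge4b.
\]
\end{lemma}

\begin{proof}
Write $v=M\sin^2\varphi$. The Fej\'er kernel $\kappa=(\sin n\varphi/(n\sin\varphi))^2$ is a convex combination of the functions $\cos2j\varphi$ with $|j|<n$. So it is a polynomial in $v$ of degree less than $n$, with values in $[0,1]$. We have $\kappa\le b/v$, and $|\sin j\varphi|\le|j\sin\varphi|$ gives $1-\kappa\le2v/b$.

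Toss an odd number $O(\log(1/\eta))$ of coins, each showing heads with probability $\kappa$. Let $\Phi$ be the probability that most show heads. The expected fraction of tails is $1-\kappa$, so $1-\Phi\le2(1-\kappa)$. The last two claims follow from Hoeffding's inequality, as $\kappa\ge3/4$ in one case and $\kappa\le1/4$ in the other.
\end{proof}

\subsection{Searching the Cube by Majority Guesses}
\label{sec:guess}

Let $f\in\mathcal M(p,K)$ and put $h=\lfloor(p+1)\ln K\rfloor+1$. Let $\U$ be a non-empty family of upper zeros, and call a set \emph{covered} if it lies in a member of $\U$.

For covered $S$, consider the members of $\U$ that contain $S$. The \emph{guess} $G(S)\supseteq S$ consists of the points that lie in more than a fraction $p/(p+1)$ of them.

\begin{lemma}\label{lem:guess}
Every guess is feasible. If we start from $S=\emptyset$ and repeatedly add a point outside $G(S)$, then $S$ is uncovered after at most $h$ additions.
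\end{lemma}

\begin{proof}
By the union bound, any $p+1$ or fewer points of $G(S)$ lie in a common upper zero. So $G(S)$ contains no minimal infeasible set. Each addition multiplies the number of members containing $S$ by at most $p/(p+1)\le e^{-1/(p+1)}$.
\end{proof}

Any $X\subseteq[N]$ can now be \emph{routed}, starting from $S=\emptyset$:
\begin{itemize}
\item if $S$ is uncovered, then $X$ \emph{exits at} $S$;
\item otherwise, if $X\subseteq G(S)$, then $X$ \emph{stops at} $S$;
\item otherwise, add the least point of $X\setminus G(S)$ to $S$ and continue.
\end{itemize}
A covered set never exits. If $X$ ends at $S$, then $S$ itself follows the same route, so $S$ determines the route. There are at most $(N+1)^h$ possible stops and exits. Every earlier set on a route is itself a possible stop.

The sets that end at $S$ form a sub-cube $\{X:S\subseteq X\subseteq H(S)\}$. The points excluded from $H(S)$ are those passed over when a least point was chosen and, for a stop, those outside $G(S)$. Thus every excluded point lies outside one of the at most $h$ guesses on the route.

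For a multilinear polynomial $P=\sum_Zc_Z\bar x_Z$, define its \emph{size} to be $\|P\|_1=\sum_Z|c_Z|$. Products are always reduced to multilinear form. Size is then submultiplicative, and $\|x_S\|_1=2^{|S|}$.

\begin{lemma}\label{lem:piece}
Expand $P$ in the monomials $x_T$, and keep those with $S\subseteq T\subseteq H$. The result is $x_SQ$, where $\deg Q\le\deg P$ and $\|Q\|_1\le\|P\|_1$.
\end{lemma}

\begin{proof}
To obtain $Q$, differentiate in the variables of $S$ and set the variables outside $H$ to zero. This sends each $\bar x_Z$ to zero or to $\pm\bar x_{Z'}$ with $Z'\subseteq Z$.
\end{proof}

\section{Exploiting the Upper Zeros to Certify MaxCon}
\label{sec:upper}

\subsection{Statement and Notation}

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal M(p,K)$ and $1/2\le\delta\le\alpha$. Then $\alpha+\delta$ has a Boolean certificate of order
\[
O\big((\alpha/\delta)^{1/4}\,p^4\log^2(2K)\log^2N\big).
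\]
\end{theorem}

All implied constants in this section are absolute. Put
\[
\gamma=\alpha+\delta/2,\qquad n=\lceil(\alpha/\delta)^{1/4}\rceil,\qquad b=2\alpha/n^2,\qquad \Phi=\Phi_{2\alpha,n}.
\]
Note that $b/\delta\le2n^2$. All step polynomials use the same error $\eta$, to be chosen at the end.

For a feasible set $F$, define
\[
u_F=\alpha-|x\cap F|,\qquad v_F=|x\setminus F|.
\]
Then $\alpha-s=u_F-v_F$. We have $0\preceq u_F\preceq\alpha$ at order one, and $0\preceq v_F\preceq2\alpha$ at order $O(h)$ by Lemma \ref{lem:crude}.

Until section \ref{sec:patch} we fix $F$. Our aim is to show that $\Phi(u_F)(\gamma-s)$ is almost a sum of squares. Let $\U_\rho$ be the family of upper zeros $A$ with $|A\cap F|\ge\alpha-\rho$. We use two radii,
\[
\rho_0=4(p+1)b,\qquad \rho_1=(p+1)\rho_0.
\]
Let $\Near$ be the family of all subsets of members of $\U_{\rho_1}$.

\subsection{Near Sets and Far Sets}

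\begin{lemma}\label{lem:near}
Every guess $G$ formed from $\U_\rho$ satisfies $|G\cap F|\ge\alpha-(p+1)\rho$, and hence $|F\triangle G|\le2(p+1)\rho$.
\end{lemma}

\begin{proof}
Each member of $\U_\rho$ misses at most $|F|-\alpha+\rho$ points of $F$. Each point of $F\setminus G$ is missed by at least a fraction $1/(p+1)$ of the members used to form $G$. So $|F\setminus G|\le(p+1)(|F|-\alpha+\rho)$. Both claims follow, since $|F|,|G|\le\alpha$.
\end{proof}

\begin{lemma}\label{lem:far}
If $S$ lies in no member of $\U_{\rho_0}$, then $\cn{x_S\Phi(u_F)}\le\eta$ at order $O(|S|+p+\deg\Phi)$.
\end{lemma}

\begin{proof}
We may assume that $S$ is feasible. Take a maximal family of disjoint sets $D_1,\ldots,D_k\subseteq F\setminus S$, each of at most $p+1$ points, with every $S\cup D_i$ infeasible. By maximality, $S\cup(F\setminus\bigcup_iD_i)$ contains no minimal infeasible set. It therefore lies in an upper zero, which is not in $\U_{\rho_0}$. Hence $|F|-(p+1)k<\alpha-\rho_0$, and so
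\[
\alpha\ \ge\ \alpha-|F|+k\ >\ \rho_0/(p+1)=4b.
\]
The function $\sum_{e\in D_i}(1-x_e)-1+x_{D_i}$ is non-negative on the cube, and $x_Sx_{D_i}$ vanishes on feasible sets. Thus $x_S\sum_{e\in D_i}(1-x_e)\succeq x_S$. Since $u_F=\alpha-|F|+\sum_{e\in F}(1-x_e)$, we obtain $x_S(u_F-4b)\succeq0$. Now apply rule 4 to $\Phi$ and $\eta-\Phi$ on $[4b,2\alpha]$.
\end{proof}

\subsection{An Exact Identity on the Near Sets}
\label{sec:identity}

\begin{lemma}\label{lem:identity}
Suppose $\U_{\rho_1}\ne\emptyset$. On $\Near$ there is an identity
\[
\gamma-s=\sum_j\chi_j\,c_j,
\]
where each $\chi_j$ is a polynomial with values in $\{0,1\}$ on $\Near$, and each $c_j$ is affine and non-negative on the cube. Moreover
\[
\deg\chi_j\le w=O(h^2p^3n^2\log N),\qquad \|\chi_j\|_1\le N^{O(h)},\qquad \sum_j\|c_j\|_1\le N^{O(h)}.
\]
\end{lemma}

\begin{proof}
We route a random sample of $x$, using the family $\U_{\rho_1}$.

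\emph{The sample.} Put $q=\min\{1,4(h+1)/\delta\}$. Let $\mu$ be the distribution of a set $R\subseteq[N]$ that contains each point independently with probability $q$. Put
\[
\ell=12q(p+1)\rho_1+\log_2\big(N(N+1)^h\big)=O(hp^3n^2\log N).
\]
Call $R$ \emph{good} if $|R\cap(F\triangle G(S))|\le\ell$ for every stop $S$. Subsets of good sets are good. A binomial variable with mean at most $\ell/6$ exceeds $\ell$ with probability at most $2^{-\ell}$. By Lemma \ref{lem:near}, the probability $\pi$ that $R$ is not good is therefore at most $1/N$.

\emph{Indicators of low degree.} Let $R$ be good and let $S\subseteq R$ be a stop. The indicator that $x\cap R$ stops at $S$ is $x_S\bar x_{R\setminus H(S)}$. Expand it in monomials $x_T$, delete those for which $T$ exits, and call the result $\psi_{S,R}$. No subset of a member of $\Near$ exits, so the values on $\Near$ are unchanged. Applying Lemma \ref{lem:piece} once for each stop gives $\|\psi_{S,R}\|_1\le4^h(N+1)^h$.

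A surviving $T$ lies in $S\cup(R\setminus H(S))$, and also in $G(S')$ for some stop $S'$. As $R$ is good, $R\setminus H(S)$ has at most $h\ell$ points in $F$, and $R\cap G(S')$ has at most $\ell$ points outside $F$. Hence $\deg\psi_{S,R}\le h+(h+1)\ell$.

\emph{Counting the points that the guess misses.} For good $R$, define
\[
\xi_{e,R}=x_e\sum_{S:\,e\notin G(S)}\psi_{S,R},\qquad \zeta_{e,R}=\sum_{S:\,e\in S}\psi_{S,R}.
\]
For all other $R$, set $\zeta_{e,R}=1$. On $\Near$ these functions take values in $\{0,1\}$, and $\xi_{e,R}=0$ when $e\in R$.

For good $R$ and $e\notin R$, we claim that $\xi_{e,R}\le\zeta_{e,R+e}$ on $\Near$. Suppose $e\in x$ and $x\cap(R+e)$ stops at a set $S$ that does not contain $e$. Then $e\in G(S)$, and $x\cap R$ follows the same route. So $\xi_{e,R}=0$, which proves the claim.

For every good $R$ we thus have, on $\Near$,
\begin{equation}\label{eq:oneR}
\alpha-s+\sum_{e\notin R}\zeta_{e,R+e}
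=\sum_S\psi_{S,R}\,u_{G(S)}+\sum_{e\notin R}(\zeta_{e,R+e}-\xi_{e,R}),
\end{equation}
and the right side has the required form. Multiply by $\mu(R)$ and sum over good $R$. Since $\mu(R)=\frac{1-q}{q}\mu(R+e)$, the $\zeta$ terms on the left become
\[
\frac{1-q}{q}\sum_{R'}\mu(R')\sum_{\substack{e\in R'\\ R'\setminus\{e\}\text{ good}}}\zeta_{e,R'}.
\]
For good $R'$, the inner sum is $\sum_S|S|\psi_{S,R'}=h-\sum_S(h-|S|)\psi_{S,R'}$. We move this last sum to the right side, where it has the required form. For other $R'$, the inner sum is a constant no larger than $N$.

The left side is now $(1-\pi)(\alpha-s)$ plus a constant of at most $(h+1)(1-q)/q\le\delta/4$. Divide by $1-\pi\ge1/2$, and add a non-negative constant to both sides to make the left side $\gamma-s$. The bounds on degree and size follow from those for $\psi_{S,R}$, together with $\sum_R\mu(R)=1$ and $1/q\le N$.
\end{proof}

\subsection{Lowering the Degree}
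\label{sec:lowering}

The identity just proved may fail outside $\Near$. However, its terms have size only $N^{O(h)}$, so the factor $\Phi(u_F)$ can suppress the failure. The same bound on size lets us take the square root of the degree.

\begin{lemma}\label{lem:local}
$\Phi(u_F)(\gamma-s)\succeq-N^{O(h)}\eta$ at order $O\big(hp^{3/2}n\sqrt{\log N}\,\log(1/\eta)\big)$.
\end{lemma}

\begin{proof}
If $\U_{\rho_0}$ is empty, use Lemma \ref{lem:far} with $S=\emptyset$, together with $\cn{\gamma-s}\le3N$. So assume that it is not empty.

\emph{An identity on the whole cube.} By Lemma \ref{lem:identity}, the polynomial $\gamma-s-\sum_j\chi_j^2c_j$ vanishes on $\Near$. It therefore has no monomial $x_T$ with $T\in\Near$. Route its monomials using the smaller family $\U_{\rho_0}$. By Lemmas \ref{lem:guess} and \ref{lem:near}, every guess formed from that family belongs to $\Near$. So all the monomials exit. Grouping them by their exits, Lemma \ref{lem:piece} gives
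\begin{equation}\label{eq:whole}
\gamma-s=\sum_j\chi_j^2c_j+\sum_{\text{exits }S}x_SQ_S
\end{equation}
on the whole cube, with $\deg Q_S\le2w+1$ and $\|Q_S\|_1\le N^{O(h)}$.

\emph{Approximate conjunctions.} Put $D=2w+h+1$, $n'=\lceil2\sqrt D\rceil$ and $A=\Phi_{n'^2/4,\,n'}$. On $[0,D]$ we have $0\le A\le1$ and $0\le(1-A(v))/v\le16$. On $[1,D]$ we have $A\le\eta$. For $|Z|\le D$, put $a_Z=A(|x\cap Z|)$, so that $\cn{a_Z}\le1$. All estimates in this step hold at order $O(\deg A+h)$.

Call a polynomial $a$ a \emph{test for $Z$} if
\[
\cn{x_ea}\le\eta\ \text{ for all }e\in Z,\qquad\text{and}\qquad 1-a=\sum_{e\in Z}x_e\beta_e\ \text{ with }\cn{\beta_e}\le32.
\]
We have three kinds of test.
\begin{itemize}
\item $a_Z$ is a test for $Z$, with $\cn{\beta_e}\le16$. Indeed $x_ea_Z=x_eA(1+|x\cap(Z\setminus\{e\})|)$, and we can take every $\beta_e$ to be the polynomial $(1-A(v))/v$ at $v=|x\cap Z|$.
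\item $a_Za_{Z'}$ is a test for $Z\cup Z'$, since $1-a_Za_{Z'}=(1-a_Z)+a_Z(1-a_{Z'})$.
\item If $|Z|\le h$, then $\bar x_Z$ is a test for $Z$, by telescoping the product.
\end{itemize}
Two tests $a,a'$ for the same set satisfy $\cn{a-a'}\le64N\eta$, because $a-a'=a(1-a')-a'(1-a)$.

Define a linear map on multilinear polynomials of degree at most $D$ by $\Psi(\bar x_Z)=a_Z$. By linearity,
\begin{align*}
\cn{\Psi(P)}&\le\|P\|_1,\\
\cn{\Psi(PQ)-\Psi(P)\Psi(Q)}&\le64N\eta\,\|P\|_1\|Q\|_1&&\text{if }\deg P+\deg Q\le D,\\
\cn{\Psi(P)-P}&\le64N\eta\,\|P\|_1&&\text{if }\deg P\le h.
\end{align*}

\emph{The certificate.} Apply $\Psi$ to \eqref{eq:whole}, and use these estimates a bounded number of times on each term. We obtain
\[
\gamma-s=\sum_j\Psi(\chi_j)^2c_j+\sum_{\text{exits }S}x_S\Psi(Q_S)+\mathrm{err},\qquad \cn{\mathrm{err}}\le N^{O(h)}\eta.
\]
Now multiply by $\Phi(u_F)$, which satisfies $0\preceq\Phi(u_F)\preceq1$. The first sum stays $\succeq0$. By Lemma \ref{lem:far}, each of the $N^{O(h)}$ terms of the second sum becomes $\succeq-N^{O(h)}\eta$. The order is $O(\deg A+\deg\Phi+h+p)$, which is within the stated bound.
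\end{proof}

\subsection{Putting the Neighbourhoods Together}
\label{sec:patch}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\Gamma=\Phi_{2\alpha,6n}$ and $t=b/8$. Then $\Gamma\le\eta$ on $[t,2\alpha]$, while $\Phi\ge1-\eta$ on $[0,t]$.

Fix a feasible $F$, and abbreviate $u_F,v_F$ to $u,v$. We have
\[
\Gamma(v)(1-\Phi(u))(u-v)=\Gamma(v)\big[(1-\Phi(u))(u-t)\big]+(1-\Phi(u))\big[\Gamma(v)(t-v)\big].
\]
Each square bracket is a polynomial in one variable that is at least $-2\alpha\eta$ on $[0,2\alpha]$. So the left side is $\succeq-4\alpha\eta$. This remains true when $u-v$ is replaced by $\gamma-s=u-v+\delta/2$. Adding $\Gamma(v)$ times the inequality of Lemma \ref{lem:local} gives
\begin{equation}\label{eq:eachF}
\Gamma(v_F)(\gamma-s)\succeq-N^{O(h)}\eta\qquad\text{for every feasible }F.
\end{equation}

It remains to construct a partition of unity. Form guesses from the family of all upper zeros. Consider the tree of all feasible \emph{sequences} $S$ in which each new point lies outside the previous guess. By Lemma \ref{lem:guess} it has at most $h$ levels. The polynomial $\Lambda(v)=(1-\Gamma(v))/v$ is non-negative on $[0,2\alpha]$. Set
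\[
\omega_\emptyset=1,\qquad \omega_{S+e}=\omega_S\,x_e\,\Lambda(v_{G(S)})\quad\text{for }e\notin G(S).
\]
Each $\omega_S$ is $\succeq0$ at order $O(h(\deg\Gamma+h))$. It is a multiple of $x_S$, so it vanishes on the feasible sets when $S$ is infeasible. By construction,
\[
\omega_S=\omega_S\Gamma(v_{G(S)})+\sum_{e\notin G(S)}\omega_{S+e}.
\]
Iterating from the root shows that the weights on each level have sum $\preceq1$, and that $\sum_S\omega_S\Gamma(v_{G(S)})=1$. Hence, by \eqref{eq:eachF},
\[
\gamma-s=\sum_S\omega_S\,\Gamma(v_{G(S)})(\gamma-s)\succeq-hN^{O(h)}\eta.
\]
Choose $\eta$ with $\log(1/\eta)=O(h\log N)$ so that this error is at most $1/4\le\delta/2$. Then $\alpha+\delta-s\succeq0$ at order $O(nh^2p^{3/2}\log^{3/2}N)$. Since $h=O(p\log2K)$, the theorem follows.
\end{proof}

\begin{corollary}
Consider MaxCon with quasiconvex residuals on a convex subset of $\R^p$, or a thresholded LP-type problem of combinatorial dimension at most $p+1$. For $1/2\le\delta\le\alpha$, the bound $\alpha+\delta$ has a Boolean certificate of order $O((\alpha/\delta)^{1/4}p^6\log^4N)$. In particular, order $O(\alpha^{1/4}p^6\log^4N)$ certifies the optimum.
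\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:upper} with Lemma \ref{lem:class}. For the last claim, take $\delta=1/2$.
\end{proof}

\section{Regression Problems that Need High Order}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $p=4m-2$ for an integer $m\ge2$, and let $\Theta\subseteq\R^p$ have non-empty interior. For every integer $r\ge1$ there is a linear regression problem with
\[
\alpha=O_p\big(r^{4+16/(p-2)}\big),\qquad N=O_p(r^{14}),
\]
in which no $\gamma<\alpha+1$ has a geometric certificate of order $r$.
\end{theorem}

The data consist of about $r^2$ heavy groups and many light ones. If all the heavy groups are kept, only a few light groups fit. If any one heavy group is dropped, many light groups fit together. We show that a certificate must behave very differently in these two cases. It then approximates the AND of the heavy groups, which is impossible at order $r$.

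\subsection{The Data}

Put
\[
d=2m-1,\qquad \lambda=9r^2,\qquad T=\lceil C r^{(2m+2)/(m-1)}\rceil,\qquad W=dT,\qquad k=2(p+1),
\]
where $C\ge32$ is a large constant depending only on $m$. Since $p=2d$, we can write $\theta=(\sigma,\tau,w^1,\ldots,w^{d-1})$ with each $w^c\in\R^2$. Define $w^d=-(w^1+\cdots+w^{d-1})$.

\paragraph{Flats.} For each \emph{colour} $c\in[d]$ and each \emph{label} $(j,l)\in[\lambda T]\times[T]$, take the flat of codimension two
\[
w^c=(j+l\sigma,\ j\sigma+l\tau).
\]
Given $\theta$, $c$ and $l$, at most one $j$ is possible. So every model lies on at most $W$ flats.

Suppose $\theta$ lies on two flats of one colour, or on one flat of every colour. Subtracting the equations in the first case, and summing them in the second, gives
\[
j'+l'\sigma=0,\qquad j'\sigma+l'\tau=0,
\]
where $l'\ne0$ and $|j'/l'|\le\lambda T$. So $(\sigma,\tau)$ lies on the arc $\mathcal P=\{\tau=\sigma^2,\ |\sigma|\le\lambda T\}$. Away from this arc, a model lies on at most $d-1$ flats.

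\paragraph{Half-spaces.} With $L=\lambda T+1$, take
\begin{align*}
Y_i&:\ \tau-2i\sigma+i^2\ge1/3\qquad(i\in[\lambda]),\\
Y_-&:\ \tau+(L-1)\sigma-L\ge0,\\
Y_+&:\ \tau-(\lambda+L)\sigma+\lambda L\ge0.
\end{align*}
On the parabola $\tau=\sigma^2$, these fail when $|\sigma-i|<1/\sqrt3$, when $-L<\sigma<1$, and when $\lambda<\sigma<L$, respectively. So every point of $\mathcal P$ violates at least one of them, and the point $(i,i^2)$ violates only $Y_i$.

\paragraph{Groups of data points.} Each half-space contributes a heavy group of $kW$ copies. Each flat, with equations $L_1=L_2=0$, contributes a light group of $k$ hyperplanes $L_1+tL_2=0$.

We choose all the numbers $t$ so that no model lies on more than $p$ hyperplanes whose flats it misses. To see that this is possible, note that such an incidence forces $L_2(\theta)\ne0$ and $t=-L_1(\theta)/L_2(\theta)$. Any $p+1$ rational functions of $p$ variables satisfy a non-zero polynomial relation. It suffices to choose the numbers $t$ so that all of these finitely many relations fail.

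Put $\alpha_0=k((\lambda+2)W+d-1)$. A model away from $\mathcal P$ satisfies at most $\alpha_0+p$ constraints. A model over $\mathcal P$ satisfies at most $k(\lambda+1)W+kW+p$, which is smaller.

Finally, replace each hyperplane by a thin slab around it, and each half-space by a wide slab inside it that shares its boundary. Every slab has the form $|a^\top\theta-b|\le\epsilon$. By Farkas' lemma, an infeasible linear system stays infeasible under a small enough relaxation. So if the thin slabs are thin enough, then
\[
\alpha\le\alpha_0+p,
\]
however wide the wide slabs are. We have $\alpha=O_p(\lambda T)$ and $N=O_p(\lambda T^2)$, which are the bounds in Theorem \ref{thm:lower}.

A certificate for $\gamma<\alpha+1$ would give one for the larger number $\gamma_0=\alpha_0+k/2$. It remains to rule out $\gamma_0$.

\subsection{Removing the Model Parameters}

We evaluate a certificate only on unions of whole groups, and always include $Y_-$ and $Y_+$. Such a union is a pair $X=(y,z)$, where $y\in\{0,1\}^\lambda$ selects half-spaces and $z$ selects flats. Let $\mathcal S$ consist of the pairs in which $z$ uses at most $d-1$ colours and one of the following holds:
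\begin{enumerate}
\item[(a)] $z$ has at most one flat of each colour;
\item[(b)] for some $i$ with $y_i=0$, flats of $z$ with the same colour have the same value of $j+li$.
\end{enumerate}
This family is closed under taking subsets. Let $\Omega(X)\subseteq\R^p$ be the intersection of the half-spaces and flats of $X$.

Call a non-empty convex set \emph{ample} if it contains a translate of a cone with non-empty interior in its affine hull. A single point counts as ample.

Every $\Omega(X)$ with $X\in\mathcal S$ is ample. In case (a), $(\sigma,\tau)$ ranges over a region containing a translate of a cone around the direction $(0,1)$. The $w^c$ of the colours in use are affine functions of $(\sigma,\tau)$, and the others are free apart from their sum. If (a) fails, two flats of one colour force $(\sigma,\tau)=(i,i^2)$. There the equation of a flat becomes $w^c=(j+li)(1,i)$, so $\Omega(X)$ is a non-empty affine subspace.

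\begin{lemma}\label{lem:flat}
Let $\Omega$ be ample, let $\theta,\theta'\in\Omega$, and let $\eta>0$. There is a compactly supported probability measure $\nu$ on $\Omega$ such that all polynomials $g,P$ of degree at most $2r$ satisfy
\[
\Big(\sqrt{|g(\theta)|}\,P(\theta)-\sqrt{|g(\theta')|}\,P(\theta')\Big)^2\le\eta\int|g|P^2\,d\nu.
\]
\end{lemma}

\begin{proof}
Assume $\Omega$ is not a point. Work in its affine hull, with the apex of the cone as origin. Let $\nu_1$ be uniform on a closed ball inside the cone, and let $\nu$ be its dilation by a large factor $t$. After rescaling, we need the inequality for $\nu_1$ and the points $\theta/t$ and $\theta'/t$.

By homogeneity, we may take $g$ and $P$ to have coefficient vectors of length one. On this compact family, $\int|g|P^2d\nu_1$ is bounded away from zero, and the functions $\sqrt{|g|}\,P$ are equicontinuous at the origin. Both points tend to the origin as $t\to\infty$, so a large $t$ works.
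\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose $\gamma_0$ has a geometric certificate of order $r$ for every choice of the wide slabs and every invertible affine change of coordinates in the data. Then there is a vector-valued polynomial $\psi(y,z)$ of degree at most $r$ with
\begin{equation}\label{eq:psi}
\|\psi(y,z)\|^2=d-\tfrac12-|z|+W(\lambda-|y|)\qquad\text{on }\mathcal S.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta_X\in\Omega(X)$ for each $X\in\mathcal S$. Given $\eta$, apply Lemma \ref{lem:flat} to $\Omega(X')$, $\theta_X$ and $\theta_{X'}$, for every pair $X'\subseteq X$ in $\mathcal S$. Only finitely many points and compact supports arise. Widen the slabs and change coordinates so that those belonging to each $\Omega(X')$ lie in $C(X')$.

From the certificate \eqref{eq:geo} for these data, form the vector
\[
\psi(X;\theta)=k^{-1/2}\Big(\sqrt{|g_a(\theta)|}\;x_{S_a}\,P_a(x,\theta)\Big)_a,
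\]
where $x$ is the set of data points in $X$. For fixed $\theta$ it has degree at most $r$ in $(y,z)$. For $\theta\in C(X)$ its squared length is $(\gamma_0-s(x))/k$, which is the right side of \eqref{eq:psi}. Summing Lemma \ref{lem:flat} over $a$ gives
\[
\|\psi(X';\theta_X)-\psi(X';\theta_{X'})\|^2\le\eta\gamma_0/k.
\]
If $X$ selects more than $r$ groups, then $\sum_{X'\subseteq X}(-1)^{|X'|}\psi(X';\theta_X)=0$, where $|X'|$ counts selected groups. So the same alternating sum of the vectors $\psi(X';\theta_{X'})$ tends to zero with $\eta$.

The Gram matrices of the vectors $\psi(X;\theta_X)$, for $X\in\mathcal S$, are bounded. Pass to a limit along a sequence $\eta\to0$, and choose vectors $\psi(X)$ with the limiting Gram matrix. They satisfy \eqref{eq:psi}, and all the alternating sums above vanish exactly. By M\"obius inversion, they are the values of a polynomial of degree at most $r$.
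\end{proof}

\subsection{Influences of a Certificate}

We use Markov's inequality: if a polynomial $P$ of degree at most $D$ maps $[0,1]$ into an interval of length $B$, then $|P'(0)|\le D^2B$. It bounds the total influence of a vector-valued polynomial, in the limit where the sampling probability $q$ tends to zero.

\begin{lemma}\label{lem:infl}
Let $\phi$ be a vector-valued polynomial of degree at most $r$, with $\|\phi\|^2\le B$ on a Boolean Cube. Then
\[
\sum_e\|\phi(\{e\})-\phi(\emptyset)\|^2\le16r^2B.
\]
\end{lemma}

\begin{proof}
Let $z$ contain each coordinate independently with probability $q$. Then $\E\|\phi(z)-\phi(\emptyset)\|^2$ is a polynomial in $q$ of degree at most $2r$, with values in $[0,4B]$. Its derivative at zero is the stated sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:transfer}, it suffices to show that no polynomial of degree at most $r$ satisfies \eqref{eq:psi}. Suppose one does, and expand it over sets $J$ of flats:
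\[
\psi(y,z)=\sum_J\psi_J(y)\,z_J.
\]
For $I\subseteq[d]$, let $J_I$ consist of one uniformly random flat of each colour in $I$, chosen independently. Define
\[
\Delta(y)=\sum_{I:\ m\le|I|\le d-1}\E\,\|\psi_{J_I}(y)\|^2.
\]
This is a non-negative polynomial of degree at most $2r$. Write $\mathbf 1$ for the top of the cube $\{0,1\}^\lambda$.

\emph{$\Delta$ is large at the top.} Set $y=\mathbf 1$, and restrict $z$ to the subsets of a fixed set of $d$ flats, one of each colour. On the proper subsets, $\|\psi\|^2=d-\frac12-|z|$. Let $\kappa$ be the largest $\|\psi_J(\mathbf 1)\|$ over these subsets with $m\le|J|\le d-1$. Let $\phi$ be the part of the restricted $\psi$ of degree less than $m$, and consider
\[
\|\phi(z)\|^2-\big(d-\tfrac12-|z|\big).
\]
This polynomial has degree at most $2m-2<d$, so its alternating sum over all $2^d$ subsets is zero. At the full set its value is at least $1/2$. On every other subset $\|\phi-\psi\|\le2^d\kappa$, so its absolute value is at most $2^d\kappa(2\sqrt d+2^d\kappa)$. It follows that $\kappa^2\ge c_d$, for some $c_d>0$ depending only on $d$. Averaging over the $d$ flats gives $\Delta(\mathbf 1)\ge c_d$.

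\emph{$\Delta$ is small everywhere else.} Suppose $y_i=0$. Divide the $\lambda T^2$ flats of each colour into at most $2\lambda T$ classes, according to the value of $j+li$. Fix $I$ with $m\le|I|\le d-1$, and one class for each colour in $I$. By (b), every subset $z$ of the union of these classes has $(y,z)\in\mathcal S$. So $\|\psi\|^2\le2W\lambda$ on this whole cube.

Apply Lemma \ref{lem:infl} to the variables of one colour, with the others fixed. Stack the resulting differences into one longer vector. It is a polynomial of degree at most $r$ in the remaining variables, with squared length at most $16r^2\cdot2W\lambda$. Repeating this for each colour in $I$ gives
\[
\sum_J\|\psi_J(y)\|^2\le(16r^2)^{|I|}\,2W\lambda,
\]
where $J$ takes one flat from each chosen class. Sum over the choices of classes, and divide by $(\lambda T^2)^{|I|}$. Since $T\ge32r^2$,
\[
\Delta(y)\le2^d\Big(\frac{32r^2}{T}\Big)^m2W\lambda\le\frac{18d\,2^d\,32^m}{C^{m-1}}.
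\]
We choose $C$ so that this is at most $c_d/2$.

\emph{The two bounds are incompatible.} Set each $y_i$ to zero independently with probability $q$, and to one otherwise. Then $P(q)=\E\,\Delta(y)/\Delta(\mathbf 1)$ has degree at most $2r$ and maps $[0,1]$ into $[0,1]$. Dropping any one $y_i$ reduces the ratio from $1$ to at most $1/2$, so $P'(0)\le-\lambda/2$. Markov's inequality gives $\lambda/2\le4r^2$, which contradicts $\lambda=9r^2$.
\end{proof}

\begin{corollary}
Let $p\in\{6,10,14,\ldots\}$ and let $\delta$ be a positive integer. There are linear regression problems with $\alpha/\delta$ arbitrarily large, and $N/\delta$ polynomial in $\alpha/\delta$, in which every geometric certificate for a bound below $\alpha+\delta$ has order
\[
\Omega_p\big((\alpha/\delta)^{\frac14-\frac1{p+2}}\big).
\]
\end{corollary}

\begin{proof}
For $\delta=1$ this is Theorem \ref{thm:lower}, where $\alpha>r$ because order $\alpha$ always suffices. In general, repeat every data point $\delta$ times. Given a certificate for the repeated data, identify the variables of the copies and divide by $\delta$. This gives a certificate of no greater order for the original data.
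\end{proof}

\begin{example}
With six parameters, certifying the optimum can require order $\Omega(\alpha^{1/8})$. Adding two unused coordinates gives the same bound for eight-dimensional regression, the model used in the synthetic experiments of \cite{suter}. With $p=38$ the exponent is $0.225$, against $0.25$ in Theorem \ref{thm:upper}.
\end{example}

\section{Conclusion}

The subclass of MBFs singled out in \cite{suter} does behave better than the general class when it comes to certifying optimality, and the improvement can be measured. Specifically:
\begin{enumerate}
\item For quasiconvex MaxCon in fixed dimension, order $(\alpha/\delta)^{1/4}$, up to logarithmic factors, certifies the consensus to within any $\delta\in[1/2,\alpha]$. Abstract MBFs can need linear order.
\item The exponent $1/4$ is the least that works in all fixed dimensions. This is so even for linear regression, and even for certificates that use the model parameters.
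\item For linear regression with six or more parameters, no fixed order of the hierarchy is always exact. A proof that a low-order relaxation is tight there must use some assumption on the data.
\end{enumerate}

These results concern the strength of relaxations. They do not give a faster solver than enumeration of bases, and the hard instances are far from typical data. For each fixed $p$ a gap remains between the two exponents. The lower bound also says nothing about $2\le p\le5$. In particular, we do not know whether some fixed order is exact for line fitting.

\end{document}
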